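# Additive approximation schemes for block-structured integer programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The running time of every known exact algorithm for $n$-fold integer programs (IPs) grows with the largest matrix entry $\Delta$. Brinkop, Chen, Chen, Jansen and Zhang showed that, for IPs with few constraints, this dependence can be traded for a violation of $\varepsilon\Delta$ in each constraint. They asked whether such an additive approximation scheme exists for $n$-fold IPs, and what can be done for 2-stage stochastic and 4-block $n$-fold IPs.

We answer both questions. For $n$-fold IPs with arbitrary entries and variable bounds, we find a solution that violates each constraint by at most $\varepsilon$ times its largest coefficient and costs no more than the exact optimum. The running time is $f(s_D,t,\varepsilon)\cdot\mathrm{poly}(|I|)$, where $s_D$ is the number of global constraints and $t$ is the width of a block. A second algorithm gives the same guarantee in time polynomial in $|I|$ and $1/\varepsilon$ for all IPs of bounded dual treedepth. For 2-stage stochastic IPs, in contrast, violation $\Delta/20$ is NP-hard to achieve.

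These results extend to a dichotomy. Every subgraph-closed class of sparsity patterns either admits a fully polynomial additive scheme or is NP-hard for $\varepsilon=1/20$, and two explicit families of graphs decide which case occurs.

## 1 Introduction

We consider integer programs
$$\min\{wx : Hx=b,\ \ell\le x\le u,\ x\in\mathbb Z^N\},\tag{1}$$
where $H$ and $b$ are rational and $w,\ell,u\in\mathbb Z^N$. All numbers are encoded in binary, $|I|$ is the input length, and $\Delta$ is the largest absolute value of an entry of $H$.

In an *$n$-fold IP*, the variables form *bricks* $x^1,\dots,x^n\in\mathbb Z^t$ and the constraints are
$$\sum_{i=1}^n D^ix^i=b^0,\qquad A^ix^i=b^i\quad(1\le i\le n),$$
with $D^i\in\mathbb Q^{s_D\times t}$ and $A^i\in\mathbb Q^{s_A\times t}$. A *4-block $n$-fold IP* also has a few first-stage variables, which may occur in every constraint. If it has no global constraints, it is a *2-stage stochastic IP*.

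For integer matrices, $n$-fold IPs are fixed-parameter tractable (FPT) in $s_A$, $s_D$ and $\Delta$ [6, 10, 17, 22]. The parameter $\Delta$ cannot be dropped, because one constraint already expresses Subset Sum. Rounding the linear relaxation in the manner of Beck and Fiala [2] takes polynomial time, but leaves a violation of order $(s_A+s_D)\Delta$.

Brinkop et al. [3] studied the range between these extremes. For IPs with $m$ constraints, they obtain violation $\varepsilon\Delta$ and objective value at most the exact optimum in time $f(m,\varepsilon)\cdot\mathrm{poly}(|I|)$. For $n$-fold IPs they handle two special cases. In the first, matrices and variables are nonnegative and the error is $\varepsilon b$, which can be far larger than $\Delta$. In the second, the largest value of a variable is an additional parameter. They leave open the existence of an additive scheme for general $n$-fold IPs, and of similar results for 2-stage stochastic and 4-block $n$-fold IPs.

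### 1.1 Our contribution

Let $\Delta_k\le\Delta$ be the largest absolute value of an entry in row $k$. An integer vector $\tilde x$ is *$\varepsilon$-feasible* if $\ell\le\tilde x\le u$ and
$$|(H\tilde x-b)_k|\le\varepsilon\Delta_k\quad\text{for every row }k.$$
An algorithm *$\varepsilon$-solves* (1) if it returns an $\varepsilon$-feasible $\tilde x$ with $w\tilde x\le\mathsf{OPT}$, or correctly reports that (1) is infeasible. Here $0<\varepsilon<1$, and $\mathsf{OPT}$ is the exact optimum, which is $\infty$ for an infeasible program. Since the error is measured row by row, every constraint with integer data and $\Delta_k<1/\varepsilon$ holds exactly.

The matrix $H$ has *dual treedepth* at most $d$ if its rows are the nodes of a rooted forest of depth at most $d$ in which the nonzero entries of each column lie on one root-to-leaf path. We assume that the forest is given. This covers tree-fold IPs, and $n$-fold IPs with $d=s_A+s_D$.

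**Theorem 1.** *IPs of dual treedepth $d$ can be $\varepsilon$-solved in time $(|I|/\varepsilon)^{2^{O(d)}}$. For $n$-fold IPs the time is $(|I|/\varepsilon)^{O((s_A+s_D)s_A^2s_D^2)}$, for any brick width $t$.*

The next theorem makes the degree of the polynomial an absolute constant. It settles the $n$-fold question of [3] with a running time of the form considered there.

**Theorem 2.** *$n$-fold IPs can be $\varepsilon$-solved in time $f(s_D,t,\varepsilon)\cdot\mathrm{poly}(|I|)$. All but $O(s_D^3t)$ bricks of the returned solution satisfy their local constraints exactly.*

As an example, consider $t$ job types with multiplicities given in binary, and any number of unrelated machines, each with its own capacity, processing times and costs. Theorem 2 schedules all jobs at cost at most $\mathsf{OPT}$ in time $f(t,\varepsilon)\cdot\mathrm{poly}(|I|)$. Only $O(t^4)$ machines exceed their capacity, each by at most $\varepsilon$ times its largest processing time.

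For the other two block structures, the additive question has a negative answer.

**Theorem 3.** *It is NP-hard to distinguish feasible 2-stage stochastic IPs from those in which every integer vector within the bounds violates some constraint by more than $\Delta/20$. This holds with one first-stage variable, and with one constraint and two variables per block.*

We then classify sparsity patterns in general. Here we allow two-sided constraints $b^-\le Hx\le b^+$, and $\varepsilon$-feasibility relaxes each side of row $k$ by $\varepsilon\Delta_k$. The *pattern* of $H$ is the bipartite graph that joins row $k$ to column $j$ when $H_{kj}\neq0$. Its two sides are distinguished. The *spider with $p$ legs* consists of a column adjacent to $p$ rows, each of which is adjacent to one further column of its own.

**Theorem 4.** *Let $\mathcal G$ be a class of patterns closed under taking subgraphs.*

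1. *If $\mathcal G$ omits some path and some spider, then IPs with pattern in $\mathcal G$ can be $\varepsilon$-solved in time polynomial in $|I|$ and $1/\varepsilon$.*
2. *Otherwise it is NP-hard to $\frac1{20}$-solve them.*

Finally, the multiplicative guarantee of [3] does extend to 4-block $n$-fold IPs, and hence to 2-stage stochastic IPs.

**Corollary 5.** *Consider a feasible 4-block $n$-fold IP with $H\ge0$, $\ell=0$ and $t_B$ first-stage variables. In time $f(s_A,s_D,t,t_B,\varepsilon)\cdot\mathrm{poly}(|I|)$ one can find an integer vector $0\le\tilde x\le u$ with $(1-\varepsilon)b\le H\tilde x\le(1+\varepsilon)b$ and $w\tilde x\le\mathsf{OPT}$.*

### 1.2 Technical overview

Rounding the entries of $H$ fails, because the rounding error is multiplied by variables of exponential size. Searching near an optimum of the linear relaxation also fails. The constraint $2Mx+y=M$, with $x\in\{0,1\}$ and $0\le y\le M$, has the fractional vertex $(\frac12,0)$, and for $\varepsilon\le\frac14$ every $\varepsilon$-feasible point is at distance $\Omega(M)$ from it.

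We therefore begin by relaxing the variable bounds. A *candidate* satisfies $Hx=b$ exactly and is close to an integer vector, but may leave each bound by a small fraction of that variable's range. Candidates can be computed efficiently. In a suitable basis, it suffices to know each basic variable approximately in two ways: relative to its range, and modulo 1.

To restore the bounds, we ask for a cheap candidate in each half of a variable's range. If some request fails, that half can be discarded. Otherwise, any mixture that gives enough weight to all candidates lies within the bounds. An arbitrary mixture is far from integral, so we build one from *exchanges*. An exchange adds a nearly integral kernel vector to one candidate and subtracts it from another. It preserves the sum of their rounded costs, which is why nothing is lost in the objective.

For Theorem 1, candidates come from a dynamic program, and exchanges come from Dirichlet's pigeonhole argument applied to circuits. For Theorem 2, the precision in both steps must be independent of $n$. This requires two further results, Lemmas 13 and 14.

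#### 1.2.1 Comparison to some relevant prior works

The closest technique is the cut-or-average method of Dadush, Eisenbrand and Rothvoss [9]. It also combines points of an enlarged body and cuts the body when this fails. It keeps averages integral by fixing the residue of every variable modulo an integer, and its running time is exponential in the number of variables. Exchanges keep our mixtures only nearly integral, and they need no such information.

Reading a simplex tableau modulo 1 goes back to Gomory [14]. The connection between dual treedepth and short circuits appears in [5]. Lemma 13 starts from the idea, used in [3, 4], of keeping only the number of similar objects integral. Lemma 14 uses the Steinitz lemma, which Eisenbrand and Weismantel [13] made a standard tool for IPs.

Our hardness proof follows the Chinese remainder encoding that Lagarias [23] used for simultaneous Diophantine approximation. Gap versions of that problem were studied in [11, 26].

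### 1.3 Related work

Exact algorithms can handle large entries outside the diagonal blocks in 2-stage stochastic IPs, and in $n$-fold IPs whose blocks $D^i$ are all equal [7, 12, 25]. For 4-block $n$-fold IPs, Eisenbrand and Rothvoss [12] obtain a bounded violation of the global constraints, and exact FPT algorithms were found recently [19, 21]. In all these results, the largest entry of the blocks $A^i$ is a parameter.

Additive schemes for load balancing were introduced by Buchem et al. [4]. Jansen, Ohnesorge and Schumacher [18] made them efficient through an algorithm for integer cone optimization. Their parameters include the number of different brick polytopes, which is unrestricted here.

### 1.4 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the maximum norm. The letter $f$ denotes computable functions. For a real vector $\xi$, let $\lfloor\xi\rceil$ be a nearest integer vector, and put $\operatorname{val}(\xi)=w\lfloor\xi\rceil$. We call $\xi$ *$\delta$-integral* if $\|\xi-\lfloor\xi\rceil\|\le\delta$.

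Two-sided constraints reduce to equations: scale the row to integer data and add a bounded integer slack variable. This preserves the dual treedepth and the meaning of $\varepsilon$-feasibility. Zero rows are checked directly.

**Observation 6.** *If $\xi^k$ is $\delta_k$-integral and $\sum_k\delta_k<\frac12$, then $\sum_k\xi^k$ is $(\sum_k\delta_k)$-integral and $\operatorname{val}(\sum_k\xi^k)=\sum_k\operatorname{val}(\xi^k)$.*

A *spanner* of a finite list of rational vectors is a basis of their span, chosen from the list, in which every listed vector has coordinates in $[-2,2]$. A spanner can be found in polynomial time [1]: while some coordinate exceeds 2 in absolute value, a swap more than doubles the volume of the basis.

**Proposition 7** (Steinitz lemma [15]). *Rational vectors in $\mathbb R^k$ of norm at most 1 and with sum zero can be ordered, in polynomial time, so that all prefix sums have norm at most $k$.*

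Mixed-integer programs with $p$ integer variables can be solved in time $f(p)\cdot\mathrm{poly}(|I|)$ [20, 24]. We also need the oracle version of this result. It follows by applying [8, Chapter 7] to the projection onto the integer coordinates, and using [16, Chapter 6] for separation and for the decomposition into vertices.

**Proposition 8.** *Let $R\subseteq\mathbb R^k$ be a polytope with rational vertices of encoding length at most $\varphi$, given by a linear optimization oracle. Let a system of linear inequalities of encoding length at most $\varphi$ be given. In oracle time $f(p)\cdot\mathrm{poly}(k,\varphi)$ one can find a point of $R$ that satisfies the system and whose first $p$ coordinates are integers, or decide that there is none. The point can be returned as a convex combination of vertices of $R$.*

**Thresholds and candidates.** Fix an integer $\Theta$, and call a feasible solution $x$ of (1) *good* if $wx\le\Theta$. It suffices to find an $\varepsilon$-feasible vector of cost at most $\Theta$, or to certify that no good solution exists. Binary search then produces a success at some $\Theta$ together with a certificate at $\Theta-1$, so that $\Theta\le\mathsf{OPT}$.

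Both algorithms maintain a *current box* $[\ell,u]$ with integer bounds that contains all good solutions. Put $U=u-\ell$. An *$\eta$-candidate* for a sub-box $[\ell',u']$ is an $\eta$-integral rational vector $\xi$ with
$$H\xi=b,\qquad \operatorname{val}(\xi)\le\Theta,\qquad \ell'-\eta U\le\xi\le u'+\eta U .$$

If $U_j>0$, the two *halves in direction $j$* are the sub-boxes given by $x_j\le\lfloor(\ell_j+u_j)/2\rfloor$ and by $x_j\ge\lceil(\ell_j+u_j)/2\rceil$. A half that contains no good solution can be *cut off*. This at least halves $U_j$, so there are only $O(|I|)$ cuts.

**Observation 9.** *Consider $\eta$-candidates that include one for each half in direction $j$. Any convex combination of their $j$-th coordinates with all weights at least $2\eta$ lies in $[\ell_j,u_j]$.*

*Proof.* Rescale $[\ell_j,u_j]$ to $[0,1]$. All values are at least $-\eta$, and one is at least $\frac12-\eta$. The combination is therefore at least $-\eta+2\eta\cdot\frac12=0$. The upper bound is symmetric. ∎

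## 2 A fully polynomial scheme for bounded dual treedepth - Proof of Theorem 1

A *circuit* of $H$ is a minimal linearly dependent set of columns. A *circuit vector* is a kernel vector whose support is a circuit. We use only the following two properties, both of which survive the deletion of columns.

- **(P1)** Every circuit has at most $K$ columns.
- **(P2)** The columns are ordered so that, for each prefix, at most $d$ rows have nonzero entries both inside and outside the prefix.

**Lemma 10.** *A matrix of dual treedepth $d$ satisfies (P1) with $K=2^d$, and (P2) after reordering. For $n$-fold matrices one can take $K=(s_A+1)(s_D+1)$.*

*Proof.* Restricted to a circuit, the matrix has a one-dimensional kernel, spanned by a vector of full support. After deleting $r$ rows, the kernel has dimension at most $r+1$ and has a basis of circuit vectors. Hence the original circuit is covered by at most $r+1$ circuits of the smaller matrix. A circuit of a block-diagonal matrix lies in one block, and the circuits of a matrix without rows are single columns. Both bounds on $K$ follow by induction.

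For (P2), assign each column to a leaf whose root path contains its nonzero rows. Sort the columns by a depth-first order of the leaves. A row with nonzero entries inside and outside a prefix lies on the root path of the last column of that prefix. ∎

### Step 1: Compute a candidate.

**Lemma 11.** *Given a sub-box and $\eta\in(0,\frac14)$, in time $(|I|/\eta)^{O(dK)}$ we can find an $\eta$-candidate for it or certify that it contains no good solution.*

*Proof.* Substitute the fixed variables and translate, adjusting $b$ and $\Theta$, so that the sub-box is $0\le x\le V$ with $0<V_j\le U_j$. We may assume that $Hx=b$ has a real solution. Let $B$ index a spanner of the scaled columns $V_jH_j$. Then $Hx=b$ is equivalent to a system
$$x_i=\beta_i+\sum_{j\notin B}T_{ij}x_j\quad(i\in B),\qquad\text{where } |T_{ij}|V_j\le2V_i.\tag{2}$$
By (P1), each column of $T$ has fewer than $K$ nonzero entries.

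Fix a prefix $C$ of the column order. Call $i\in B$ *open* if row $i$ of $T$ has nonzero entries both inside and outside $C$. We claim that at most $2dK$ rows are open. For $j\in C\setminus B$ we have
$$H_j+\sum_{i\in B\cap C}T_{ij}H_i=-\sum_{i\in B\setminus C}T_{ij}H_i.$$
By (P2), this vector is supported on a fixed set of at most $d$ rows. The columns indexed by $B$ are independent, so the submatrix $T[B\setminus C,\,C\setminus B]$ has rank at most $d$. Its column space is spanned by at most $d$ of its columns, so it has at most $dK$ nonzero rows. The same holds with $C$ and its complement interchanged. Every open row is nonzero in one of these two submatrices, which proves the claim.

Write each nonbasic variable as $x_j=\sum_ec_ez_e$ with its own bits $z_e\in\{0,1\}$. Choose the weights $c_e$ as $1,2,4,\dots$ and one remainder, so that the possible sums are exactly $0,\dots,V_j$. There are $E=O(|I|)$ bits in total. A bit vector $z$ determines, through (2), a solution $\xi$ of $H\xi=b$ with
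$$\xi_i=\beta_i+\sum_et_{ie}z_e,\qquad |t_{ie}|\le2V_i\qquad(i\in B).$$

Put $\tau=\eta/(2E+2)$. Round the numbers $t_{ie}-\lfloor t_{ie}\rfloor$ and $t_{ie}/V_i$ down to multiples $\phi_{ie}$ and $\psi_{ie}$ of $\tau$. Define
$$F_i=\beta_i+\sum_e\phi_{ie}z_e,\qquad G_i=\beta_i/V_i+\sum_e\psi_{ie}z_e.$$
Then $F_i$ is within $\eta/2$ of $\xi_i-\sum_e\lfloor t_{ie}\rfloor z_e$, and $G_i$ is within $\eta/2$ of $\xi_i/V_i$.

*Accept* $z$ if, for every $i\in B$, the number $F_i$ is $\frac\eta2$-integral and $G_i\in[-\frac\eta2,1+\frac\eta2]$. Every feasible integer solution in the sub-box is accepted. For every accepted $z$, the vector $\xi$ is $\eta$-integral, lies in $[-\eta V,(1+\eta)V]$, and satisfies
$$\lfloor\xi_i\rceil=\sum_e\lfloor t_{ie}\rfloor z_e+\lfloor F_i\rceil\qquad(i\in B).$$
Thus $\operatorname{val}(\xi)$ is exactly a linear function of $z$ plus $\sum_{i\in B}w_i\lfloor F_i\rceil$.

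We minimize this value over accepted $z$ by dynamic programming, processing the bits in column order. A state stores the partial sums of $\phi_{ie}z_e$ and $\psi_{ie}z_e$ for each row that has been started but not finished. When a row is finished, we test its two conditions and add $w_i\lfloor F_i\rceil$ to the cost. Zero rows of $T$ are treated at the start.

At most $2dK+K$ rows are stored at any time, and each partial sum takes $O(E/\tau)$ values. This gives the stated running time. If the minimum is at most $\Theta$, we have a candidate. Otherwise the sub-box contains no good solution. ∎

### Step 2: Construct exchanges.

**Lemma 12.** *Let $\gamma$ be a rational vector with $H\gamma=0$, and let $1/\delta$ be a positive integer. In time polynomial in $\delta^{-K}$ and the encoding length, we can find an $N\delta$-integral vector $g$ with $Hg=0$ and $g_j=\theta_j\gamma_j$, where $\theta_j\in[\delta^K,1]$ for all $j$.*

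*Proof.* Use the standard conformal decomposition to write $\gamma$ as a sum of at most $N$ circuit vectors $c$, each sign-compatible with $\gamma$ and supported in its support.

Put $Q=\delta^{-K}$ and fix one such $c$. It has at most $K$ nonzero coordinates. Among the $Q+1$ vectors $(a/Q)c$ with $a=0,\dots,Q$, two therefore have fractional parts in the same cube of side $\delta$. Hence $\lambda_cc$ is $\delta$-integral for some $\lambda_c\in\{1/Q,2/Q,\dots,1\}$.

Take $g=\sum_c\lambda_cc$. No cancellation occurs in any coordinate, which gives the bounds on $\theta_j$. ∎

### Step 3: Cut or exchange.

Set $\delta=1/\lceil8N^3/\varepsilon\rceil$ and $\eta=\delta^K/(4N)$. If the current box is a single point, test that point. Otherwise apply Lemma 11 to all halves. If some call certifies that its half has no good solution, cut off that half and repeat.

In the remaining case we have candidates $\xi^1,\dots,\xi^P$ with $P\le2N$. For $p<q$, apply Lemma 12 to $(\xi^q-\xi^p)/P$ and call the result $g^{pq}$. Put $g^{qp}=-g^{pq}$ and
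$$\zeta^p=\xi^p+\sum_{q\ne p}g^{pq}.$$
Then $H\zeta^p=b$. Each coordinate $\zeta^p_j$ is a convex combination of $\xi^1_j,\dots,\xi^P_j$ with all weights at least $\delta^K/P\ge2\eta$. Coordinates with $U_j=0$ equal $\ell_j$ in all candidates. By Observation 9, $\zeta^p$ lies in the current box.

Each $\zeta^p$ is $(\eta+PN\delta)$-integral, and $\eta+PN\delta\le3N^2\delta\le3\varepsilon/(8N)$. The exchanges cancel in pairs, so Observation 6 gives
$$\sum_p\operatorname{val}(\zeta^p)=\sum_p\operatorname{val}(\xi^p)\le P\Theta.$$
Choose $p$ with $\operatorname{val}(\zeta^p)\le\Theta$ and return $\tilde x=\lfloor\zeta^p\rceil$. It lies in the box because the bounds are integers. Since $\|\tilde x-\zeta^p\|_1\le\varepsilon$, it is $\varepsilon$-feasible.

**Running time.** There are polynomially many calls to Lemmas 11 and 12, and $1/\eta=(N/\varepsilon)^{O(K)}$. The total is $(|I|/\varepsilon)^{O(dK^2)}$. Together with Lemma 10, this proves Theorem 1. ∎

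## 3 A parameterized scheme for $n$-fold IPs - Proof of Theorem 2

We first prove two lemmas whose precision requirements do not depend on $n$.

### 3.1 Selecting one option from each of many sets

For $i\in[n]$, let $O_i$ be the set of integer points of a given rational polytope in $\mathbb R^k$. We call these points *options*. Let $\sigma_i:O_i\to[-1,1]^m$ be rational and affine, and let $c_i:O_i\to\mathbb Z$ be linear. A *selection* picks one $o_i\in O_i$ for every $i$. Its *signature* is $\sum_i\sigma_i(o_i)$, and its cost is $\sum_ic_i(o_i)$.

**Lemma 13.** *Let $\eta\in(0,1)$. In time $f(k,m,\eta)\cdot\mathrm{poly}(|I|)$ we can find a selection of cost at most $\Theta$ whose signature has norm at most $\eta$, or certify that no selection of cost at most $\Theta$ has signature zero.*

*Proof.* Suppose that a selection $z$ has signature zero and cost at most $\Theta$. We describe a procedure that then succeeds, so its failure is the required certificate.

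**Coarse cubes.** Cover $[-1,1]^m$ by $C_0$ closed cubes of side $\eta/2$. The *base cost* of an index $i$ in a cube $\kappa$ is the least cost of an option in $O_i$ with signature in $\kappa$. The *excess* of an option with signature in $\kappa$ is its cost minus this base cost.

Assign each $z_i$ to a cube containing its signature. By trying polynomially many values $W\in\{0,1,2,4,\dots\}$, we may assume that the largest excess in $z$ lies in $[W,2W]$. Replace an option of largest excess by a cheapest option in its cube. The resulting selection $z'$ has cost at most $\Theta-W$ and a signature of norm at most $\eta/2$. The saving of $W$ will pay for the rounding below.

**Cells and labels.** Let $\tau>0$ be a small number, to be fixed later. Divide each set $\kappa\times[0,1]$ into closed boxes with sides at most $\tau$. We call them *cells* with *parent* $\kappa$. Their total number $C$ satisfies $\log C=O((m+1)\log(2/(\eta\tau)))$.

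An option *fits* a cell if its excess with respect to the parent is at most $2W$ and its *extended signature* $(\sigma_i(o),\,\text{excess}/2W)$ lies in the cell. For $W=0$, the last coordinate is defined to be zero. The *residual* of the option is its extended signature minus the lowest corner of the cell. It lies in $[0,\tau]^{m+1}$.

The *profile* of $i$ is the set of cells fitted by options in $O_i$. A *label* is a pair consisting of a profile and a cell in it. A *labelled selection* specifies, for every $i$, an option and a cell that it fits. Its *count vector* records how often each label occurs. The cost of a labelled selection is its total base cost plus $2W$ times the last coordinate of its extended signature. Base costs and profiles are computed by integer programming in dimension $k$.

**The relaxation.** Encode a labelled selection by its count vector, its options and the indicator vectors of its cells. Let $R$ be the convex hull of these encodings. Cost and extended signature are affine functions on $R$. Linear optimization over $R$ splits into one IP of dimension $k$ for each index and cell.

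There are at most $2^CC$ labels. Using Proposition 8, find a point of $R$ with an integral count vector $y$, cost at most $\Theta-W$, and signature of norm at most $\eta/2$. The selection $z'$ shows that such a point exists.

This point gives a fractional assignment of indices to labels, with one edge for each option and label used. Every index has degree 1, and the labels have degrees $y$. The polytope of such assignments is integral. We can therefore write the point as a convex combination of labelled selections that *all* have count vector $y$. By Carathéodory's theorem, $m+3$ of them suffice to preserve the extended signature and the base cost.

**Merging two selections.** Let $o,o'$ be labelled selections with count vector $y$, and let $\theta\in[0,1]$. We construct another one with count vector $y$ and compare it with the mixture $(1-\theta)o+\theta o'$. Its base cost will be no larger. Its extended signature will differ by at most
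$$\mathcal E=\tau(m+1)(C_0+2T),\qquad\text{where } T=\lceil(2C_0+2)\ln C\rceil.$$
Because the counts agree, it suffices to control the sum of the residuals.

For each $i$, draw an arc from its label in $o$ to its label in $o'$. The arc carries the change in residual and the change in base cost. Every label has equal in-degree and out-degree. Hence the arcs split into simple cycles, each within one profile and of length at most $C$.

More generally, a *ring* is a cyclic sequence of arcs within one profile in which the head of each arc and the tail of the next have the same parent. A junction at which these two labels differ is a *gap*. The initial cycles are rings without gaps.

To *switch* a ring, first replace $o_i$ by $o'_i$ on all its arcs. Then, at each gap, give the index of the preceding arc an option that fits the cell at the tail of the next arc. Such an option exists because the profiles agree. This second operation leaves the base cost unchanged because the parents agree. A switch shifts the labels cyclically, so it preserves $y$. It changes the base cost by the sum carried by the arcs. It changes the total residual by the sum carried by the arcs, up to an error of $\tau$ per gap.

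A ring of length $h>C_0$ can be split. Put $s=\lfloor h/(C_0+1)\rfloor$. Two of the junctions $0,s,\dots,C_0s$ have the same parent. Cut the ring at these junctions and close both pieces. This creates at most two gaps, and each piece has length at most $h-s\le(1-\frac1{2C_0+2})h$.

Give all initial rings weight $\theta$, and repeat the following. Keep the weights that are 0 or 1 fixed. Reoptimize the others in $[0,1]$, minimizing the weighted change in base cost while preserving the weighted change in residual. A vertex optimum has at most $m+1$ fractional weights. Split each fractional ring longer than $C_0$, and let both pieces inherit its weight.

After at most $T$ rounds of splitting and one more reoptimization, there are at most $m+1$ fractional rings, each of length at most $C_0$. Round each of their weights in a direction that does not increase the base cost. Then switch all rings of weight 1. The rounding contributes an error of at most $(m+1)C_0\tau$, and there are at most $2(m+1)T$ gaps. This proves the bound $\mathcal E$.

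**Conclusion.** The number $C_0$ does not depend on $\tau$, so $\mathcal E\to0$ as $\tau\to0$. Fix $\tau$ with $(m+2)\mathcal E\le\eta/2$, and merge the $m+3$ selections one after another. The result has a signature of norm at most $\eta$, and its cost is at most $\Theta-W+2W\cdot\eta/2\le\Theta$. ∎

### 3.2 Exchanges that are fractional in few bricks

**Lemma 14.** *For positive integers $r,t,t_0,1/\delta$ there is a computable $\lambda_0>0$ with the following property. Let $v_1,\dots,v_n\in\mathbb Q^r$, $\gamma^1,\dots,\gamma^n\in\mathbb Z^t$ and $\gamma^0\in\mathbb Q^{t_0}$ be given. In time $f(r,t,t_0,\delta)\cdot\mathrm{poly}(|I|)$ we can find $\lambda\in[\lambda_0,\frac12]$ and $\theta\in[0,1]^n$ such that*

1. *$\sum_i\theta_iv_i=\lambda\sum_iv_i$;*
2. *$\lambda\gamma^0$ and all vectors $\theta_i\gamma^i$ are $\delta$-integral;*
3. *at most $3r^2$ entries of $\theta$ are fractional.*

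*Proof.* Put
$$\pi=\left(\frac{\delta^{rt}}{2(24r^2)^r}\right)^{r},\qquad M=1+\left\lceil\delta^{-(t_0+2r^2t)}/\pi\right\rceil.$$
We will round vectors to a grid of width $\tau<1$ and form at most $G=O(r^2\log(2r/\tau))$ groups. Set $\lambda_0=1/(2MG(rM)^r)$. Since $G$ is logarithmic in $1/\tau$, we can fix $\tau$ so that
$$12r^3\tau\le\lambda_0.\tag{3}$$

**Packets and groups.** Let $S$ index a spanner of the $v_i$, and use it as the coordinate basis. Then $\|v_i\|\le2$ for all $i$. For $i\notin S$, round the coordinates of $v_i$ toward zero to multiples of $\tau$. Call the result $\hat v_i$, and put $e_i=v_i-\hat v_i$.

Repeatedly remove a spanner of the remaining nonzero vectors $\hat v_i$, and call its index set a *packet*. The spans of these packets are nested, so at most $r$ different spans occur. The volume of a packet within its span lies between $\tau^r$ and $(2\sqrt r)^r$.

Put two packets in the same *group* if they have the same span and the same value of $\lfloor\log_2\text{volume}\rfloor$. Each index with $\hat v_i=0$ forms a packet by itself, and these packets form the *zero group*. This gives the bound $G$.

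For a group $\Gamma$, let $n_\Gamma$ be its number of packets. Let $v(\Gamma)$, $\hat v(\Gamma)$ and $e(\Gamma)$ be the sums over its indices. For a nonzero group, let $\|\cdot\|_\Gamma$ be the maximum norm in the basis given by its earliest packet. In this basis, $\|\hat v_i\|_\Gamma\le2$ for all $i$ in $\Gamma$, and every packet has a determinant of absolute value at least $\frac12$.

For each packet of $\Gamma$, form the vector $(\sum\hat v_i/2r,\ \sum e_i/r\tau)$, with the first part written in this basis and omitted for the zero group. These vectors have norm at most 1 and dimension at most $2r$. Subtract their mean and order the packets by Proposition 7. Then, for every real $y\in[0,1)$, the sums over the first $\lfloor yn_\Gamma\rfloor$ packets satisfy
$$\Big\|\sum\hat v_i-y\,\hat v(\Gamma)\Big\|_\Gamma\le10r^2,\qquad\Big\|\sum e_i-y\,e(\Gamma)\Big\|\le5r^2\tau.\tag{4}$$

**Choosing a step size.** A sum of $k$ vectors in $\mathbb R^r$ is a nonnegative combination of at most $r$ of them, with coefficients at most $k$. To find it, take a vertex solution that minimizes the sum of the coefficients. We can therefore write
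$$\sum_{i\notin S}v_i=\sum_\Gamma\alpha_\Gamma v(\Gamma),\qquad v(\Gamma)=\sum_{i\in\Gamma}\beta_iv_i,$$
with $0\le\alpha_\Gamma\le G$, $0\le\beta_i\le rn_\Gamma$, and at most $r$ nonzero coefficients in each combination. Call $\Gamma$ *active* if $\alpha_\Gamma>0$.

Consider the $r+1$ numbers $\mu=(rM)^{-j}/(2MG)$ for $j=0,\dots,r$. For each active group, at most one of them satisfies $1/(rM)<\mu\alpha_\Gamma n_\Gamma<1$. Hence we can choose one of them, $\mu\ge\lambda_0$, for which every active group is either *slow*, meaning $\mu\alpha_\Gamma n_\Gamma\le1/(rM)$, or *fast*, meaning $\mu\alpha_\Gamma n_\Gamma\ge1$.

**Checkpoints.** Independently for each fast nonzero group, draw $z_\Gamma$ uniformly from the cube $\|z\|_\Gamma\le12r^2$ in its span. Put $z_\Gamma=0$ for all other groups. For $a=0,\dots,M-1$, define $\theta(a)$ outside $S$ as follows.

- In an inactive group, $\theta_i(a)=0$.
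- In a slow group, $\theta_i(a)=a\mu\alpha_\Gamma\beta_i$, which lies in $[0,1]$.
- In a fast group, let $k_a=\lfloor a\mu\alpha_\Gamma n_\Gamma\rfloor$. These numbers are strictly increasing in $a$ and smaller than $n_\Gamma$. The first $k_a$ packets receive the value 1, and the packets after position $k_a+1$ receive 0. Packet $k_a+1$ receives the unique values for which
$$\sum_{i\in\Gamma}\theta_i(a)\hat v_i=a\mu\alpha_\Gamma\hat v(\Gamma)+z_\Gamma.$$
In the zero group, that packet receives 0.

Call $a$ *valid* if, in all fast groups, every $\theta_i(a)$ lies in $[0,1]$ and every $\theta_i(a)\gamma^i$ is $\delta$-integral.

For an integer vector $\gamma^i$, the set of $y\in[0,1]$ for which $y\gamma^i$ is $\delta$-integral has measure at least $\delta^t$. Indeed, under the homomorphism $y\mapsto y\gamma^i$ from $\mathbb R/\mathbb Z$ to $(\mathbb R/\mathbb Z)^t$, some cube of side $\delta$ has a preimage of at least that measure. Subtracting one element of this preimage moves it into the set in question.

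By (4), all shifts $z_\Gamma$ that give values in $[0,1]$ lie in the sampling cube, since $10r^2+2r\le12r^2$. Together with the determinant bound, this shows that each fast group meets its condition with probability at least $\delta^{rt}/(2(24r^2)^r)$. So each $a$ is valid with probability at least $\pi$. Fix shifts for which at least $\pi M$ values of $a$ are valid.

For valid $a$, define $\theta_i(a)$ on $S$ by
$$\sum_{i=1}^n\theta_i(a)v_i=a\mu\sum_{i=1}^nv_i+\sum_\Gamma z_\Gamma.\tag{5}$$
By (4), the contribution of a fast group differs from $a\mu\alpha_\Gamma v(\Gamma)+z_\Gamma$ by at most $6r^2\tau$. Slow groups have no such error. The vectors indexed by $S$ are the unit vectors, so (3) yields
$$|\theta_i(a)-a\mu|\le6r^3\tau\le\mu/2\qquad(i\in S).\tag{6}$$

**Taking a difference.** For each valid $a$, list the fractional parts of $a\mu\gamma^0$ and of $\theta_i(a)\gamma^i$, where $i$ ranges over $S$ and over the indices in slow groups with $\beta_i>0$. The list has at most $t_0+2r^2t$ entries. By the choice of $M$, two valid values $a<a'$ have lists in the same cube of side $\delta$. Put
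$$\lambda=(a'-a)\mu\in[\lambda_0,\tfrac12],\qquad\theta=\theta(a')-\theta(a).$$

Property 1 follows from (5). On $S$, the entries of $\theta$ lie in $[0,1]$ by (6), and in slow groups they do so by construction. For these indices and for $\gamma^0$, Property 2 follows from the choice of $a$ and $a'$. In a fast group, the entries are $1-\theta_i(a)$ on one packet, $\theta_i(a')$ on a later packet, and 0 or 1 elsewhere. They lie in $[0,1]$, and Property 2 holds because $a$ and $a'$ are valid and $\gamma^i$ is integral. At most $r+2r^2\le3r^2$ entries are fractional.

Randomness was used only to prove existence. The pair $(a,a')$ determines $\lambda$, the at most $3r^2$ positions that may be fractional, and all other entries of $\theta$. For each pair, finding the remaining entries is a mixed-integer program with at most $3r^2t+t_0$ integer variables. We try all pairs. ∎

### 3.3 Proof of Theorem 2

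Write $r=s_D\ge1$ and $D=(D^1\cdots D^n)$. Set
$$P=2rt+1,\qquad q=r+3r^2P,\qquad\delta=1/\lceil4qtP/\varepsilon\rceil.$$
Take $\lambda_0$ from Lemma 14 with $t_0=qt$, and put $\eta=\min\{\delta,\lambda_0^P/2\}$.

#### Step 1: Choose the bricks that absorb the global error.

For the current box, let
$$Z^i=\{\gamma\in\mathbb R^t:A^i\gamma=0,\ -U^i\le\gamma\le U^i\}.$$
This polytope has at most $3^t$ vertices. Extend them by zeros to vectors in $\mathbb R^{nt}$. Among the images under $D$ of all these vertices, over all $i$, choose a spanner $D\gamma_1,\dots,D\gamma_\rho$, where $\rho\le r$. Let $J$ be the set of variables in the bricks that support $\gamma_1,\dots,\gamma_\rho$. Then $|J|\le rt$.

For $v$ in the span of this spanner, let $\alpha(v)$ be its coordinate vector, and put $L(v)=\sum_k\alpha_k(v)\gamma_k$. The vector $L(v)$ is supported on $J$, lies in the kernel of all local constraints, and satisfies
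$$DL(v)=v,\qquad|L(v)_j|\le r\|\alpha(v)\|\,U_j.\tag{7}$$
By convexity, $\|\alpha(D^i\gamma)\|\le2$ for all $\gamma\in Z^i$.

#### Step 2: Compute candidates that are exact outside $J$.

Given a sub-box, we either certify that it has no good solution, or find an $\eta$-candidate whose coordinates outside $J$ are integral and within their bounds.

Find a real solution $\bar x$ of $Hx=b$ in the sub-box. If there is none, we are done. For a brick vector $x^i$ in the sub-box with $A^ix^i=b^i$, put $v^i=D^i(\bar x^i-x^i)$. Note that $\bar x^i-x^i\in Z^i$.

The options of brick $i$ are the pairs $(x^i,p^i)$ in which $x^i$ is an integral vector of this kind and $p^i\in\mathbb Z^J$ satisfies $\|L(v^i)-p^i\|\le1$. Define
$$\sigma_i(x^i,p^i)=\big(\tfrac12\alpha(v^i),\ L(v^i)-p^i\big)\in[-1,1]^{\rho+|J|},\qquad c_i(x^i,p^i)=w^ix^i+w_Jp^i.$$

A good solution $x$ in the sub-box has $\sum_iv^i=0$. Set
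$$p^i=\Big\lfloor\sum_{k\le i}L(v^k)\Big\rfloor-\Big\lfloor\sum_{k<i}L(v^k)\Big\rfloor.$$
Then $\sum_ip^i=0$, so we obtain a selection with signature zero and cost $wx\le\Theta$.

Apply Lemma 13 with precision $\eta/(2r)$. If it returns a certificate, the sub-box has no good solution. Otherwise it returns a selection. Put $v=\sum_iv^i=b^0-Dx$ and $\xi=x+L(v)$. By (7), $H\xi=b$ and $|\xi_j-x_j|\le\eta U_j$. Moreover, $\xi$ is within $\eta$ of the integer vector $x+\sum_ip^i$, whose cost equals the cost of the selection. Hence $\xi$ is the required candidate.

#### Step 3: Cut or exchange.

Run Step 2 on the whole current box, and on both halves in each direction $j\in J$ with $U_j>0$. If the first call fails, no good solution exists. If another call fails, cut off that half and return to Step 1. Otherwise we have at most $P$ candidates.

Let $\zeta$ be the first candidate. We merge the others into it one at a time. For the next candidate $\xi$, put $\gamma=\xi-\zeta$. Call a brick *special* if it meets $J$ or if $\zeta$ is not integral on it. Each merge will add at most $3r^2$ special bricks, so there are never more than $q$.

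Let $\gamma^0$ be the restriction of $\gamma$ to the special bricks, padded with zeros. On every other brick, $\gamma^i$ is integral. Apply Lemma 14 to these other bricks with $v_i=D^i\gamma^i$. Put $g^i=\lambda\gamma^i$ on special bricks and $g^i=\theta_i\gamma^i$ elsewhere. Then $g$ is $\delta$-integral, $A^ig^i=0$ for all $i$, and $Dg=\lambda D\gamma=0$.

By Observation 6,
$$\operatorname{val}(\zeta+g)+\operatorname{val}(\xi-g)=\operatorname{val}(\zeta)+\operatorname{val}(\xi)\le2\Theta.$$
Replace $\zeta$ by whichever of $\zeta+g$ and $\xi-g$ has the smaller value. In each brick, the new vector is a convex combination of the old $\zeta$ and $\xi$. On $J$, both weights are at least $\lambda_0$.

At the end, $H\zeta=b$, $\operatorname{val}(\zeta)\le\Theta$, and $\zeta$ is $P\delta$-integral. Outside $J$, it lies in the box by convexity. On $J$, every candidate has weight at least $\lambda_0^P\ge2\eta$, so $\zeta$ lies in the box by Observation 9.

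Return $\tilde x=\lfloor\zeta\rceil$. It differs from $\zeta$ in at most $q=O(r^3t)$ bricks, so all other bricks satisfy their local constraints exactly. Also $\|\tilde x-\zeta\|_1\le qtP\delta\le\varepsilon$, so $\tilde x$ is $\varepsilon$-feasible.

**Running time.** For each threshold there are $O(|I|)$ cuts. Between two cuts, we call each of Lemmas 13 and 14 at most $P$ times, with parameters that depend only on $r$, $t$ and $\varepsilon$. This proves Theorem 2. ∎

### 3.4 Proof of Corollary 5

Lower each $u_j$ so that $H_{kj}u_j\le b_k$ for all rows $k$, and delete the variables with $u_j=0$. No feasible solution is lost, and now $\Delta_k\le b_k$.

Cover the range of each first-stage variable by $\lceil t_B/\varepsilon\rceil$ intervals of length at most $\varepsilon u_j/t_B$. On each product $X$ of such intervals, the first-stage contribution to row $k$ lies in some interval $[a_k,a_k+\varepsilon b_k]$.

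For each $X$ that contains an integer point, require the remaining contribution to row $k$ to lie in $[b_k-a_k-\varepsilon b_k,\ b_k-a_k]$. With slack variables, this is an $n$-fold IP of brick width at most $t+s_A+s_D$. Apply Theorem 2, and add a cheapest integer point of $X$.

Every vector obtained in this way violates row $k$ by at most $2\varepsilon b_k$. When $X$ contains the first-stage part of an optimal solution, the vector costs at most $\mathsf{OPT}$. Return the cheapest vector found, and run the procedure with $\varepsilon/2$ in place of $\varepsilon$. ∎

## 4 Hardness and the dichotomy - Proofs of Theorems 3 and 4

### Step 1: Spiders are hard.

We reduce from 3-Colouring. Assign distinct primes $p_v\ge100$ of polynomial size to the vertices of the graph, and let $Q$ be their product. A *test* $(\alpha,Y)$ asks whether an integer $x$ satisfies $\alpha x\in Y+\mathbb Z$. We use the following tests.

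- For each vertex $v$: $\alpha=3/p_v$ and $Y=[-\frac1{50},\frac1{50}]$.
- For each edge $vv'$: $\alpha=1/p_v-1/p_{v'}$ and $Y=[\frac13-\frac1{100},\ \frac23+\frac1{100}]$.

Suppose that $c_v\in\{0,1,2\}$ is a proper colouring. By the Chinese remainder theorem, there is an integer $0\le x<Q$ with $x\equiv\lfloor c_vp_v/3\rceil\pmod{p_v}$ for all $v$. Modulo 1, the number $x/p_v$ is within $\frac1{200}$ of $c_v/3$. Hence $x$ passes every test.

Conversely, suppose that $x$ passes every test after each interval is enlarged by $\frac1{20}$ on both sides. The vertex tests place $x/p_v$ within $0.07/3$ of some $c_v/3$ modulo 1. If an edge had $c_v=c_{v'}$, then $x/p_v-x/p_{v'}$ would be within $0.05$ of an integer. Its edge test forces a distance of at least $\frac13-0.06$. So $c$ is a proper colouring.

Number the tests $(\alpha_k,Y_k)$. Adding an integer to $\alpha_k$ does not change a test, so we may assume $\frac12\le|\alpha_k|\le1$. Consider the IP
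$$\alpha_kx-y_k\in Y_k\ \text{ for all }k,\qquad0\le x\le Q,\quad|y_k|\le Q+1.\tag{8}$$
Its pattern is a spider, and every row has $\Delta_k=1$. It is feasible if the graph is 3-colourable, and has no $\frac1{20}$-feasible vector otherwise.

Multiply the rows by $300Q$ and add one bounded integer slack variable to each. This gives the 2-stage stochastic IP claimed in Theorem 3. ∎

### Step 2: Paths are hard.

Replace $x$ in (8) by copies $x_0,x_1,\dots$, and write two rows for test $k$:
$$\alpha_kx_{k-1}-y_k\in Y_k,\qquad\alpha_kx_k-y_k\in Y_k.$$
The pattern is now a path. Every solution of (8) gives a solution of this IP. In any $\frac1{20}$-feasible vector,
$$|\alpha_k|\,|x_k-x_{k-1}|\le\tfrac13+\tfrac1{50}+\tfrac1{10}<\tfrac12.$$
Since $|\alpha_k|\ge\frac12$ and the copies are integers, they are all equal, and Step 1 applies.

A class that contains all spiders or all paths is therefore hard. This is part 2 of Theorem 4.

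### Step 3: All other classes reduce to bounded dual treedepth.

Suppose that $\mathcal G$ omits some path and some spider. Since it is closed under subgraphs, there is a constant $p$ such that no member contains a path on $p$ vertices or a spider with $p$ legs.

Fix a column $j$. Consider the edges between the rows that contain $j$ and the columns other than $j$. They include no matching of size $p$, because that would form a spider. By Kőnig's theorem, they have a vertex cover of size less than $p$. Thus, apart from fewer than $p$ rows, all rows containing $j$ are supported within one set of at most $p$ columns.

Call a row *short* if it has at most $p$ nonzero entries. Let $G'$ be the pattern obtained by keeping one representative short row for each support, together with all rows that are not short. Every column of $G'$ has degree at most $c=p+2^p$.

Join two rows of $G'$ if they share a column, and take a path in this row graph. Choosing one shared column for each consecutive pair gives a connected subgraph of $G'$. It has degree at most $c$ and no path on $p$ vertices, so it has at most $c^p$ vertices. Hence a depth-first search forest of the row graph has depth at most $c^p$. The rows containing any one column form a clique, so they lie on a root-to-leaf path. Thus $G'$ has dual treedepth at most $c^p$.

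It remains to express all short rows with a given support $S$ by a bounded number of rows. Together with the variable bounds, they define a polytope $Q_S\subseteq\mathbb R^S$ with $|S|\le p$. If it is empty, the IP is infeasible. Otherwise list its vertices $z^1,\dots,z^h$, which takes polynomial time.

Put $\varepsilon'=\varepsilon/(2p)$ and $M=\lceil h\max\{1,\|z^1\|,\dots,\|z^h\|\}/\varepsilon'\rceil$. Introduce integer variables $0\le\mu_a\le M$ of cost zero. Replace the short rows with support $S$ by
$$\sum_{a=1}^h\mu_a=M,\qquad-\varepsilon'\le x_j-\sum_{a=1}^h\frac{z^a_j}{M}\mu_a\le\varepsilon'\quad(j\in S).\tag{9}$$
These are at most $p+1$ rows, each with largest absolute coefficient 1.

Every $x_S\in Q_S$ extends to a solution of (9). Write it as a convex combination of the vertices, multiply the weights by $M$, and round them to adjacent integers with sum $M$. So the optimum does not increase.

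Conversely, an $\varepsilon'$-feasible vector satisfies the first row of (9) exactly. Its restriction $x_S$ is then within $2\varepsilon'$ of a point of $Q_S$. Hence it violates each original short row $k$ by at most $2p\varepsilon'\Delta_k=\varepsilon\Delta_k$.

In the forest for $G'$, replace each representative by a chain of its rows (9). This shows that the new IP has dual treedepth at most $(p+1)c^p$. Theorem 1, applied with $\varepsilon'$, proves part 1 of Theorem 4. ∎

## 5 Conclusion

An additive violation of $\varepsilon\Delta$ removes the pseudo-polynomial dependence on the coefficients for $n$-fold IPs and for all IPs of bounded dual treedepth. Unless $\mathrm P=\mathrm{NP}$, it does not do so for 2-stage stochastic or 4-block $n$-fold IPs, although their nonnegative instances admit a multiplicative scheme. Among subgraph-closed classes of patterns, paths and spiders are the only obstructions.

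The two algorithms have different limitations. In Theorem 1, the degree of the polynomial grows with $d$. In Theorem 2, the brick width is a parameter, and our bound is not polynomial in $1/\varepsilon$. We do not know whether time $(1/\varepsilon)^{f(d)}\cdot f(d)\cdot\mathrm{poly}(|I|)$ is achievable for dual treedepth $d$.
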